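# CONNECTIONIST ALGORITHMS FOR IDENTIFICATION AND CONTROL: A SHORT PROOF OF HYLAND'S CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Hyland's convergence theorem for the Adaptive Neural Control (ANC) architecture. Suppose that the network signals are uniquely determined, the activation is continuously differentiable and the training stimulus is bounded. Suppose also that the error is bounded by a homogeneous function of degree $M$ about a fixed minimizer, where it is at most $J^*$. Then every learning rate constant $0<\alpha<2M$ gives $\limsup J(n)\le J^*$. The proof rests on two one-line calculations: a scalar identity pairing the forward and backward paths, and Polyak's distance estimate. The gradient of the error is never computed. An example shows that the bound on the stimulus, which is unstated in the original theorem, cannot be omitted.

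## 1. Introduction

An adaptive network that is to run unattended needs a learning rate that can be fixed in advance. The main result of Hyland [1], his Theorem 3, supplies one for the ANC architecture. Its proof passes through two other theorems, a lemma and two appendices, with more than thirty numbered equations. The present paper derives the result directly from the network equations.

We begin with the earlier work on which the argument draws. The ANC adaptive speed is a scaled form of the step size of Polyak [2], whose analysis follows the squared distance to a solution. Related algorithms entered adaptive control with Yakubovich [3]. Yamada and Ogura [4] and Slavakis and Yamada [5] treat time-varying convex costs under a bound on the subgradients. Gower, Defazio and Rabbat [6, Appendix G] and He et al. [7, Section 4] treat star-convex costs. The fact that hypotheses are needed only on the initial ball is also known; see Orabona and D'Orazio [8, Remark 1].

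That a backward path computes the gradient in a network with loops is due to Almeida [9] and Pineda [10]. Pairing a linearized network with its transpose is the idea behind Tellegen's theorem, which Wan and Beaufays [11] applied to neural networks.

The shortest earlier route known to us is assembled from these works. It has three stages:

1. Derive the gradient with respect to all the weights.
2. Identify the update direction and the neural activity level with the negative gradient and its squared norm, so that the network performs Polyak's iteration.
3. Apply Polyak's argument, with a bound on the gradient.

The proof below replaces the first stage by one scalar identity and omits the second. This is possible because the homogeneity condition concerns only the derivative along a ray, and the activity level is by definition the squared norm of the update direction. Hyland's rank-one matrix recursion, his auxiliary quantities $\Psi,\delta,\phi$ and his closing analysis of a product of two factors all disappear.

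The gain over the assembled route is modest, and it lies in the first two stages. The distance estimate of the third stage is Polyak's. We prove it in full, but we have not found a simpler substitute for it.

Section 2 describes the network, Section 3 gives the proof, and Section 4 examines the hypotheses.

## 2. ANC Network Description

We write the network of [1] in stacked form. The vectors $x$ and $X$ collect the forward and backward outputs of all neurons, and the square matrix $W$ collects the synaptic weights.

A zero-one matrix $U$ marks the adaptive synapses. For a Toeplitz network it has an upper triangular block for each connected pair of arrays, but any pattern is allowed here, including closed loops. Weights outside the pattern have fixed values (zero in [1]), shared by all weight matrices considered below. Matrices carry the Frobenius inner product and norm, and $*$ denotes the entrywise product.

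Let $\bar\xi$ and $\bar\eta$ be the stimulus and the reference after their tapped delay lines. Let the constant matrices $B$ and $C$ select the input and output arrays. With the activation $g$ applied entrywise, the forward path, the error and the backward path are

$$x=g(u),\qquad u=Wx+B\bar\xi, \tag{1}$$

$$\bar\varepsilon=\bar\eta-Cx,\qquad J=\tfrac12\|\bar\varepsilon\|^2, \tag{2}$$

$$X=D\,(W^TX+C^T\bar\varepsilon),\qquad D=\operatorname{diag}\{g'(u_i)\}. \tag{3}$$

Given a desired error level $J^*$, the update direction, activity level and performance function are

$$G=U*(Xx^T),\qquad A=\|G\|^2,\qquad P=\max(J-J^*,0). \tag{4}$$

The weights evolve by

$$W(n+1)=W(n)+\mu(n)G(n),\qquad \mu=\alpha P/A, \tag{5}$$

with $\mu=0$ when $A=0$.

Throughout, $g$ is continuously differentiable. This covers the linear and sigmoid neurons of [1], since a derivative that rises to a single peak and then falls is continuous by Darboux's theorem.

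We call $(W,\bar\xi)$ *determinate* if (1) and (3) each have exactly one solution, as is assumed in [1]. For the linear equation (3), this says that $I-DW^T$ is invertible, whatever the value of $\bar\eta$. The following routine fact justifies differentiating the signals.

**Lemma 1**

*Near a determinate point, $u$ and $x$ are given by continuously differentiable functions of $(W,\bar\xi)$. Moreover, $A$ is continuous in $(W,\bar\xi,\bar\eta)$ on the set where $(W,\bar\xi)$ is determinate.*

*Proof:* Appendix A.

## 3. Convergence of the Network

Write $J_n(W)$ for the error produced by the weights $W$ with the external signals of time $n$, so that $J(n)=J_n(W(n))$. Hyland assumes that the error has a single global minimum $J_0\le J^*$, at a fixed point $W_0$. He also assumes that it is *bounded by a homogeneous function of degree $M$*, meaning that, with $\tilde W=W-W_0$,

$$0<M\,(J_n(W)-J_0)\le\Big\langle \tilde W,\frac{\partial J_n}{\partial W}\Big\rangle\qquad\text{for all }W\ne W_0. \tag{6}$$

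We need only the weaker inequality

$$M\,(J_n(W)-J^*)\le\Big\langle \tilde W,\frac{\partial J_n}{\partial W}\Big\rangle, \tag{7}$$

which at $W=W_0$ reads $J_n(W_0)\le J^*$. We need it only on the ball

$$S=\{W:\ \|W-W_0\|\le\|W(0)-W_0\|\}.$$

The first result contains the boundedness theorem, Theorem 2 of [1].

**Theorem 1**

*Let $0<\alpha<2M$. Suppose that, for every $n$ and every $W\in S$, the point $(W,\bar\xi(n))$ is determinate and (7) holds. Then $\|\tilde W(n)\|$ is nonincreasing, and*

$$\alpha(2M-\alpha)\,P(n)^2\le A(n)\left(\|\tilde W(n)\|^2-\|\tilde W(n+1)\|^2\right). \tag{8}$$

*Proof:* Assume inductively that $W=W(n)\in S$. If $P=0$, the weights do not move and (8) is trivial, so let $P>0$.

Hold the external signals fixed, and let a dot denote $d/dt$ at $t=1$ along the ray $W_0+t\tilde W$. Then (7) says that $\dot J\ge MP$. Differentiating (1) gives $\dot x=D\dot u$ and $\tilde Wx=(I-WD)\dot u$. Transposing (3) gives $X^T(I-WD)=\bar\varepsilon^{\,T}CD$. Since $\tilde W$ vanishes outside the pattern $U$,

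$$\langle\tilde W,G\rangle=X^T\tilde Wx=X^T(I-WD)\dot u=\bar\varepsilon^{\,T}C\dot x=-\dot J\le -MP. \tag{9}$$

In particular $G\neq0$, so $\mu>0$ and $\mu A=\alpha P$. Hence

$$\|\tilde W\|^2-\|\tilde W+\mu G\|^2=-2\mu\langle\tilde W,G\rangle-\mu^2A\ \ge\ (2M-\alpha)\,\mu P>0. \tag{10}$$

Thus the distance to $W_0$ decreases and $W(n+1)\in S$. Multiplying (10) by $A$ gives (8). □

The main result, Theorem 3 of [1], follows.

**Theorem 2**

*Under the assumptions of Theorem 1, suppose that the stimuli $\bar\xi(n)$ lie in a compact set $K$ and that every point of $S\times K$ is determinate. Then*

$$\limsup_{n\to\infty}J(n)\le J^*. \tag{11}$$

*If the function $J_n$ does not depend on $n$, then $\lim J(n)$ exists and is at most $J^*$.*

*Proof:* By Lemma 1, the network output at $W_0$ is bounded over $K$. Since $J_n(W_0)\le J^*$, the references $\bar\eta(n)$ are bounded too. By Theorem 1, $W(n)$ stays in $S$, so continuity and compactness show that $A(n)$ is bounded.

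The sequence $\|\tilde W(n)\|^2$ is nonnegative and nonincreasing, so its successive differences tend to zero. By (8), $P(n)\to0$, which is (11).

Finally, let $J_n$ be independent of $n$. If some $P(n)$ is zero, the weights and the error are constant from then on. Otherwise $J(n)=J^*+P(n)\to J^*$. □

## 4. Examples Regarding the Hypotheses

Theorem 3 of [1] is written with an ordinary limit and without a bound on the stimulus. For fixed external signals, Theorem 2 gives exactly that statement, with $K$ a single point. For time-varying signals, both differences in our wording are necessary.

To see this, join two linear neurons by one synapse of weight $w$, and take $\eta=0$ and $w(0)=1$. Then $J_n(w)=\frac12w^2\xi(n)^2$. If $\xi(n)$ never vanishes, all of Hyland's assumptions on the network and the error hold with $W_0=0$, $J_0=0$ and $M=2$. The update is

$$w(n+1)=\Big(1-\frac{\alpha P(n)}{2J(n)}\Big)\,w(n). \tag{12}$$

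*The bound on the stimulus cannot be dropped.* Take $\alpha=1$, $J^*=1$ and $\xi(n)=2(4/3)^n$. Then $w(n)=(3/4)^n$, and $J(n)=2>J^*$ for all $n$. The proof in [1] uses a gradient bound tacitly when it passes from $\Psi^T\tilde W\to0$, where $\Psi$ is the normalized gradient, to $\tilde W^T\partial J/\partial W\to0$.

*The limit need not exist.* Take $J^*=2$ and let $\xi(n)$ alternate between 1 and 2. The weight never moves, and $J(n)$ alternates between $\frac12$ and 2.

*The range of $\alpha$ cannot be enlarged.* Take $J^*=0$, $\xi(n)=1$ and $\alpha=2M=4$. Then $w(n)=(-1)^n$ and $J(n)=\frac12$ for all $n$.

The restriction of (7) to a ball is useful for sigmoid networks. Integrating the global condition (6) along a ray shows that $J_n-J_0$ grows at least like $t^M$, which is impossible when $g$ saturates. Condition (7) on $S$ can still hold. In the same two-neuron network, take $g=\tanh$ and $J^*=0$, and put $s=w\tanh\xi$. Then $J=\frac12\tanh^2s$ and, for $s\neq0$,

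$$w\,\frac{\partial J}{\partial w}=\frac{4s}{\sinh 2s}\,J. \tag{13}$$

Since $|s|\le1$ on $S$, Theorem 2 applies to every bounded stimulus, with $M=4/\sinh 2$.

## 5. Conclusion

For determinate networks with a continuously differentiable activation and a bounded stimulus, Hyland's convergence theorem reduces to (9) and (10). The first shows that the update points toward $W_0$ with a margin proportional to the excess error. The second, which is Polyak's estimate, converts that margin into a decrease of the distance to $W_0$. The minimizer need not be unique, and the homogeneity condition is used only in the weak form (7) on the initial ball. Hyland's conjecture on escape from high-lying local minima is not addressed here.

## Appendix A

**Proof of Lemma 1**

We use the implicit function theorem: if $F(u,p)$ is continuously differentiable, $F(u_0,p_0)=0$, and $\partial F/\partial u$ is invertible there, then $F(u,p)=0$ has a continuously differentiable solution $u(p)$ near $p_0$ with $u(p_0)=u_0$.

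Take $p=(W,\bar\xi)$ and $F=u-Wg(u)-B\bar\xi$. At a determinate point, $\partial F/\partial u=I-WD=(I-DW^T)^T$ is invertible, so the theorem applies. By uniqueness, $u(p)$ and $g(u(p))$ are the network's signals at all nearby determinate points. Hence $x$, $D$, $\bar\varepsilon$ and $X=(I-DW^T)^{-1}DC^T\bar\varepsilon$ are continuous on the determinate set, and so is $A$. □
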